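# Robust Exploration Done Right: The Exact Price of Underestimating the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann–Gumbel exploration (BGE) keeps a regret guarantee when its parameter $C$ underestimates the noise level $\sigma$: the mistake costs an additive penalty of order $e^{\sigma^2/2C^2}$. Its regret bound, however, grows as $\log^2T$. Is the extra logarithm a flaw of the algorithm, or the price of this robustness? We determine the smallest regret that any algorithm with the same penalty can have, with the exact leading constant on every instance. For rewards of finite variance it is $\sum_i C^2\log^2T/(2\Delta_i)$, so the squared logarithm is unavoidable. For subgaussian rewards it is $(K-1)\,C\,(\frac23\log T)^{3/2}\sqrt{\log\log T}$, whatever the gaps. Both rates come from one formula, which also covers bounded rewards, other moment conditions, and penalties exponential in any power of $\sigma$. In the two settings above, the optimal rates are compatible with worst-case regret of order $\sqrt{KT}$. Finally, we show that the extra factor $\log K$ in the worst-case regret of BGE is shared by every centered scheme that perturbs the arms independently, tolerates heavy tails as BGE does, and does not use $K$.

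## 1 Introduction

Most bandit algorithms must be told the scale of the rewards, and their guarantees are lost when the value supplied is too small. Boltzmann–Gumbel exploration, introduced by Cesa-Bianchi, Gentile, Lugosi and Neu [9], is an exception. It adds to the estimated mean of each arm an independent Gumbel variable multiplied by $C/\sqrt n$, where $n$ is the number of draws of that arm, and plays the arm with the largest sum. The analysis of Theorems 3 and 5 in [9] gives, for every $C>0$,

$$
R_T\le\sum_{i=2}^K\frac{9C^2\log_+^2(T\Delta_i^2/C^2)+c\,C^2e^{v/2C^2}}{\Delta_i}+\sum_{i=2}^K\Delta_i . \tag{1}
$$

Here $\Delta_i$ is the gap of arm $i$, $c$ is a numerical constant, and $v=\sigma^2$ for $\sigma$-subgaussian rewards. With the estimator of Catoni [8], $v$ can be any bound on the second moments. The leading term does not involve $v$, so a poor choice of $C$ is paid for only once.

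The factor $\log^2T$ is presented in [9] as a weakness, and later variants reduce it to $\log T$ when $\sigma$ is known [4, 14]. Without this knowledge, Ashutosh et al. [2] show that logarithmic regret is impossible, while rates arbitrarily close to it are attainable. Those rates come with larger penalties. Running UCB with a growing variance proxy $f(t)$ gives regret of order $f(T)\log T$ once $f(T)$ exceeds a multiple of $\sigma^2$, and a penalty exponential in $\sigma^2$ again corresponds to $\log^2T$. Quantitative trade-offs are known at the other extreme, where the worst-case regret must be linear in the scale and the competing rates are polynomial in $T$ [11, 12]. Another line of work recovers logarithmic regret by restricting the shape of the tails [10, 16].

In this paper, we ask how far the leading term of (1) can be reduced while the penalty is kept. For finite variance, the constant $9$ can be lowered to $1/2$ and no further, even if the actual rewards are deterministic. For subgaussian rewards, the order itself improves, to $\log^{3/2}T\sqrt{\log\log T}$.

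The two cases differ because a learner can measure the noise it sees, and only has to insure against large rewards that it has not seen yet. At horizon $T$, the penalty obliges it to handle $v$ up to order $C^2\log T$. A law of variance $v$ can hide a gap $\Delta$ in an event of probability about $\Delta^2/v$. A subgaussian law needs an event of probability about $\Delta/\sqrt{v\log v}$, which is much easier to rule out.

Our lower bound is a change of measure in the style of Burnetas and Katehakis [7]. It uses rare large rewards, as in [2, 5, 12], and optimizes their probability against the penalty. The main step in the upper bound is a confidence bound showing that these alternatives are the only obstacle.

## 2 Stochastic bandits with an unknown scale

An instance $\nu$ consists of $K\ge2$ reward distributions with means $\mu_1,\dots,\mu_K$. We assume that the best arm is unique, call it arm $1$ in the analysis, and write $\Delta_i=\mu_1-\mu_i$. In round $t$, the learner draws an arm $I_t$ and observes an independent reward from it. If $N_{T,i}$ counts the draws of arm $i$ in the first $T$ rounds, the regret is $R_T=\sum_i\Delta_i\,\mathbb E[N_{T,i}]$. We write $\log_+=\max\{0,\log\}$.

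To treat several tail conditions together, we measure the noise by a *scale*. This is a number $\|X\|\in[0,\infty]$ determined by the law of an integrable random variable $X$. Writing $\xi_\varepsilon$ for a Bernoulli variable with mean $\varepsilon\in(0,1)$, we require the following.

1. $\|\lambda X+\lambda'\|=|\lambda|\|X\|$ for real $\lambda,\lambda'$, $\ \|X+Y\|\le\|X\|+\|Y\|$, and $\|\mathbb E[X|\mathcal G]\|\le\|X\|$ for every $\sigma$-algebra $\mathcal G$.
2. There is $p\in(1,2]$ such that $\mathbb E|X-\mathbb EX|^p\le\|X\|^p$ for all $X$.
3. $\|\xi_\varepsilon\|\le1$, and the function $\Gamma(\varepsilon)=\varepsilon/\|\xi_\varepsilon\|$ satisfies $\Gamma(w\varepsilon)/\Gamma(\varepsilon)\to w^\theta$ as $\varepsilon\to0$, for some $\theta>0$ and all $w>0$.

Thus $\Gamma(\varepsilon)$ is the mean carried by a spike of probability $\varepsilon$ and unit scale. The examples we use are the centered $L^q$ norm for $q>1$, half the length of the range, and the subgaussian constant. The last is the smallest $\sigma$ with $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For it, the first property follows from the inequalities of Hölder and Jensen, and the second holds with $p=2$. The third follows from the known identity [6]

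$$
\|\xi_\varepsilon\|^2=\frac{1-2\varepsilon}{2\log((1-\varepsilon)/\varepsilon)} .
$$

The scale $\|\nu\|$ of an instance is the largest scale of its arms. We fix a penalty function $\phi(s)=(s/b)^\kappa$ with $b,\kappa>0$. An algorithm is **$\phi$-robust** if, for every vector of means and every $\eta>0$, there is a constant $c$ such that

$$
R_T\le c\,T^{\eta}\,e^{(1+\eta)\phi(\|\nu\|)}
$$

for all $T$ and all instances with these means.

This requirement is much weaker than (1). In particular, BGE is robust with $\phi(s)=s^2/2C^2$ for the subgaussian scale. Its heavy-tailed version is robust with the same $\phi$ for the standard deviation, because the second moments are at most $\|\nu\|^2+\max_i\mu_i^2$.

## 3 The price of robustness

The quantity that governs all our asymptotic results is

$$
n^*(\Delta,L)=\sup_{0<\varepsilon<1}\frac{L-\phi\big(\Delta/\Gamma(\varepsilon)\big)}{\varepsilon}. \tag{2}
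$$

A spike of probability $\varepsilon$ that closes a gap $\Delta$ has scale $\Delta/\Gamma(\varepsilon)$, and it stays hidden for $n$ draws with probability about $e^{-n\varepsilon}$. With $L=\log T$, formula (2) is the smallest $n$ for which $Te^{-n\varepsilon}$ stays below the permitted penalty for every $\varepsilon$.

Clearly, $n^*$ is nondecreasing in $L$ and nonincreasing in $\Delta$. The next lemma, proved in Appendix A.1, records its other properties. Let $r=1+\frac{p}{\kappa(p-1)}$ and $\chi=1+\frac2\theta(1+\frac1\kappa)$.

**Lemma 1.** *For each $\Delta>0$ there are $c_1,c_2>0$ such that $c_1L^{1+1/\kappa}\le n^*(\Delta,L)\le c_2L^r$ for large $L$. For fixed $\varepsilon_0>0$ and large $L$, the supremum in (2) may be restricted to $\varepsilon\le\varepsilon_0$. For fixed $u>1$ and large $L$,*

$$n^*(\Delta/u,uL)\le u^\chi\, n^*(\Delta,L).$$

### 3.1 A lower bound for every robust algorithm

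**Theorem 1.** *For every $\phi$-robust algorithm, every instance of finite scale, and every suboptimal arm $i$,*

$$
\liminf_{T\to\infty}\frac{\mathbb E[N_{T,i}]}{n^*(\Delta_i,\log T)}\ge1 .
$$

*Proof.* Fix $\eta\in(0,1/4)$ and let $u=1+\eta$. Define an instance $\nu^\varepsilon$ by adding an independent copy of $u\Delta_i\xi_\varepsilon/\varepsilon$ to each reward of arm $i$. Its means do not depend on $\varepsilon$, and arm $i$ is best by a margin $\eta\Delta_i$. Since $\nu_i^\varepsilon\ge(1-\varepsilon)\nu_i$ as measures, $\mathrm{KL}(\nu_i,\nu_i^\varepsilon)\le-\log(1-\varepsilon)$. The second property of the scale implies $\Gamma(\varepsilon)\to0$ as $\varepsilon\to0$. Hence there is $\varepsilon_0$ such that, for all $\varepsilon\le\varepsilon_0$,

$$
\mathrm{KL}(\nu_i,\nu_i^\varepsilon)\le u\varepsilon,
\qquad
\max\{\|\nu\|,\|\nu^\varepsilon\|\}\le\|\nu\|+\frac{u\Delta_i}{\Gamma(\varepsilon)}\le\frac{u^2\Delta_i}{\Gamma(\varepsilon)} .
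$$

Let $E=\{N_{T,i}>T/2\}$. The regret is at least $\frac12T\Delta_i\,\mathbb P_\nu[E]$ on $\nu$, and at least $\frac12T\eta\Delta_i\,\mathbb P_{\nu^\varepsilon}[E^c]$ on $\nu^\varepsilon$. Robustness therefore gives a constant $c$, independent of $T$ and $\varepsilon$, with

$$
\mathbb P_\nu[E]+\mathbb P_{\nu^\varepsilon}[E^c]\le c\,T^{\eta-1}\exp\Big(u^{1+2\kappa}\phi\big(\Delta_i/\Gamma(\varepsilon)\big)\Big).
$$

By the Bretagnolle–Huber inequality and the divergence decomposition [17, Theorem 14.2 and Lemma 15.1], the left-hand side is at least $\frac12\exp(-\mathbb E_\nu[N_{T,i}]\,\mathrm{KL}(\nu_i,\nu_i^\varepsilon))$. So, for large $T$ and all $\varepsilon\le\varepsilon_0$,

$$
u\varepsilon\,\mathbb E_\nu[N_{T,i}]\ge(1-2\eta)\log T-u^{1+2\kappa}\phi\big(\Delta_i/\Gamma(\varepsilon)\big).
$$

Put $w=u^{1+2\kappa}/(1-2\eta)$. Dividing by $u\varepsilon$, taking the supremum and applying Lemma 1, we obtain

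$$
\mathbb E_\nu[N_{T,i}]\ge n^*(\Delta_i,w^{-1}\log T)\ge w^{-\chi}\,n^*(\Delta_i,\log T)
$$

for large $T$. Finally, $w\to1$ as $\eta\to0$. $\square$

The proof treats each horizon separately, so it also applies to algorithms that know $T$.

### 3.2 The rates for the penalty of BGE

Evaluating (2) gives the following rates (see Appendix A.2). Section 4 shows that all of them are attained.

**Corollary 1.** *Let $\phi(s)=s^2/2C^2$ and $L=\log T$. On every instance of finite scale, an arm with gap $\Delta>0$ contributes at least $(1-o(1))\,\Delta\, n^*(\Delta,L)$ to the regret of any $\phi$-robust algorithm, where:*

| Scale | $\Gamma(\varepsilon)\sim$ | $\Delta\,n^*(\Delta,L)\sim$ |
|---|---|---|
| Standard deviation | $\sqrt\varepsilon$ | $\dfrac{C^2L^2}{2\Delta}$ |
| Subgaussian constant | $\varepsilon\sqrt{2\log(1/\varepsilon)}$ | $C\,(2L/3)^{3/2}\sqrt{\log L}$ |
| Half-range | $2\varepsilon$ | $2C\,(2L/3)^{3/2}$ |
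| Centered $L^q$ norm, $m=\frac q{q-1}$ | $\varepsilon^{1/m}$ | $\dfrac{2L}{(m+2)\Delta^{m-1}}\Big(\dfrac{2mC^2L}{m+2}\Big)^{m/2}$ |

For general $\kappa$, the first two rows have orders $L^{1+2/\kappa}$ and $L^{1+1/\kappa}\sqrt{\log L}$. This also tells us how far the penalty in (1) can be reduced while keeping regret $O(\log^2T)$ on each fixed instance. For finite variance, the admissible exponents are exactly $\kappa\ge2$. For subgaussian rewards, they are exactly $\kappa>1$.

## 4 Robust exploration done right

All our algorithms have the same form. An *index map* turns the first $n$ rewards of an arm into a nondecreasing function $\widetilde\mu_n:[0,\infty)\to(-\infty,\infty]$. We write $\widetilde\mu_{i,n}$ when the rewards come from arm $i$. Fix a parameter $\rho\in[1,K]$. After drawing each arm once, the algorithm samples independent Gumbel variables $G_{t,i}$, with distribution function $\exp(-e^{-g})$, and plays

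$$
I_t\in\arg\max_i\ \widetilde\mu_{i,N_{t-1,i}}(Z_{t,i}),\qquad Z_{t,i}=\max\{0,\,G_{t,i}-\log\rho\}. \tag{3}
$$

Ties are broken arbitrarily. With $\rho=1$ and $\widetilde\mu_n(z)=\widehat\mu_n+Cz/\sqrt n$, this is BGE up to the centering and truncation of the noise. The choice $\rho=K$ perturbs each arm with probability about $1/K$, a device used for Thompson sampling by Jin et al. [13].

For finite second moments, a small change to BGE already comes arbitrarily close to the optimal constant. Catoni's estimator is built on the polynomial $1+u+u^2/2$ and treats both directions of error equally. Only underestimation causes an exponential penalty, so we can accept more overestimation and lower the coefficient $1/2$ towards $1/4$. For $\gamma\in(1/4,1/2]$, let

$$
\beta_n=C\sqrt{\frac{2\gamma}n},\qquad
\widetilde\mu_n(z)=-\beta_n\sum_{j=1}^n\log\Big(1-\frac{X_j}{n\beta_n}+\frac{\gamma X_j^2}{n^2\beta_n^2}\Big)+\beta_nz . \tag{4}
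$$

**Proposition 1.** *If the rewards have second moments at most $v$, then algorithm (3) with index (4) and $\rho=1$ satisfies, for every $\eta>0$ and $T$,*

$$
R_T\le\sum_{i=2}^K\frac{(2\gamma+\eta)C^2\log_+^2(T\Delta_i^2/C^2)+c_{\gamma,\eta}\,C^2e^{v/2C^2}}{\Delta_i}+\sum_{i=2}^K\Delta_i .
$$

The proof is in Appendix A.6. For a general scale, we use a confidence bound obtained by inverting a test. Let

$$a=\min\Big\{\frac1{4r},\ \frac{p-1}{16\kappa}\Big\}.$$

Given rewards $X_1,\dots,X_n$ and a level $x\ge1$, set

$$
\delta=\frac{x^{-a}}2,\qquad M=\frac{\delta^2n}{x},\qquad D=\inf\big\{d>0:\ n^*\big(d,(1+2\delta)x\big)\le n\big\}.
$$

Let $[u]_M$ be the projection of $u$ onto $[-M,M]$, and let $f(u)=[u]_M+\delta\,\big|[u]_M\big|$. We *reject* a candidate mean $y$ if both of the following hold:

$$
\text{(a)}\quad\#\{j:X_j>y+M\}\le\delta^2x,
\qquad\qquad
\text{(b)}\quad\frac1n\sum_{j=1}^nf(X_j-y)\le-D-\delta .
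$$

Since $f$ is nondecreasing, every value above a rejected one is also rejected. Let $U_n(x)$ be the infimum of the rejected values, with $\inf\emptyset=\infty$ throughout.

Condition (b) is evidence that the mean is below $y$, unless rewards above $y+M$ contribute more than $D$ to it. Condition (a) checks that such rewards are rare, and a rare event can contribute more than $D$ only when the scale is large. As in UCB-V [3], the visible noise is accounted for from the data, here through the term $\delta|[u]_M|$. Our index is

$$
\overline U_n(z)=\max_{k=0,1,\dots,\lceil z\rceil}U_n\big(k+\sqrt k+n^a\big). \tag{5}
$$

**Theorem 2.** *For every $\eta>0$, every instance and every $T$, algorithm (3) with index (5) satisfies*

$$
\mathbb E[N_{T,i}]\le(1+\eta)\,n^*(\Delta_i,\log T)+c(\Delta_i,\eta)\,\rho\,e^{\phi(\|\nu\|)}
$$

*for each suboptimal arm $i$. The constant depends only on $\Delta_i$, $\eta$, and the choice of scale and $\phi$. In particular, the algorithm is $\phi$-robust, and on every instance of finite scale,*

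$$R_T\sim\sum_{i=2}^K\Delta_i\,n^*(\Delta_i,\log T).$$

The optimal regret thus depends on the instance only through its gaps, in contrast with the classical bound of [7]. For subgaussian or bounded rewards, the gaps also disappear from the leading term.

The constant $c(\Delta_i,\eta)$ in Theorem 2 is large, and we do not track its dependence on the gap. In the two settings of [9], finite-time control is restored by clipping the index to the interval used by BGE. Take $\phi(s)=s^2/2C^2$ and one of the following.

- The scale is the subgaussian constant, $v=\|\nu\|^2$, and $\widehat\mu_n$ is the empirical mean.
- The scale is the standard deviation, $v$ bounds the second moments, and $\widehat\mu_n=\frac C{\sqrt n}\sum_j\psi\big(\frac{X_j}{C\sqrt n}\big)$, where $\psi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$.

In either case, define

$$
\widetilde\mu_n(z)=\min\Big\{\widehat\mu_n+\frac{Cz}{\sqrt n},\ \max\big\{\widehat\mu_n,\overline U_n(z)\big\}\Big\}. \tag{6}
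$$

**Theorem 3.** *Let $F=e^{v/2C^2}$. Algorithm (3) with index (6) satisfies the bound of Theorem 2 with $F$ in place of $e^{\phi(\|\nu\|)}$. Moreover, for a numerical constant $c$ and all $T$,*

$$
R_T\le\sum_{i=2}^K\frac{9C^2\log_+^2\big(T\Delta_i^2/(\rho C^2)\big)+c\,\rho\,C^2F}{\Delta_i}+\sum_{i=2}^K\Delta_i
$$

*and*

$$
R_T\le c\,C\Big(\sqrt F+\log\frac K\rho\Big)\sqrt{KT}+\sum_{i=2}^K\Delta_i .
$$

With $\rho=1$, the algorithm retains (1) and attains the optimal rates of Corollary 1. With $\rho=K$, it attains these rates together with the minimax order $\sqrt{KT}$, where BGE has $\sqrt{KT}\log K$.

The last improvement uses the number of arms, and we next show that a broad class of schemes cannot obtain it otherwise. A *local scheme* draws each arm once, and then plays an arm with the largest of $K$ conditionally independent random indices. The law of an index is a function of that arm's own rewards, and the function is the same for all arms and all $K$. The scheme is *centered* if there is $p_0>0$ with the following property: when all rewards of an arm equal the same $y\in[0,C]$, its index is at least $y$ with probability at least $p_0$, and at most $y$ with probability at least $p_0$.

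**Theorem 4.** *Suppose that a centered local scheme satisfies $R_T\le c_0\,C\,e^{v/C^2}K\sqrt T$ for all $K$, $T$ and $v$, whenever the means lie in $[0,C]$ and the second moments are at most $v$. Then, for $K\ge K_0(c_0,p_0)$ and $K\log^2K\le T\le\exp(K^{1/3})$, there is an instance with deterministic rewards in $[0,C]$ on which*

$$R_T\ge\frac{p_0}{1600}\,C\sqrt{KT}\log K .$$

The hypotheses hold for the heavy-tailed version of BGE and for the heavy-tailed version of (6) with $\rho=1$. Earlier lower bounds of this type concern specific noise distributions [1, 9, 14]. The proof is in Appendix A.7. We do not know whether the centering assumption can be dropped.

## 5 Analysis

We view each arm as holding an i.i.d. sequence of rewards, so that $\widetilde\mu_{i,n}$ is defined for all $n\ge1$. Fix a threshold $y<\mu_1$. After the first $K$ rounds, a suboptimal draw is of one of two kinds:

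- The winning index is at most $y$. Then the index of the best arm is too low, and this is the source of the penalty.
- The winning index exceeds $y$. Then the index of a suboptimal arm is too high, and this is the source of the leading term.

The next lemma bounds both counts. Its argument is due to Agrawal and Goyal [1]; see also [9, 15].

**Lemma 2.** *The expected number of draws of the first kind, over all suboptimal arms together, is at most*

$$
A(y)=6\rho\sum_{n\ge1}\sum_{k\ge0}e^k\,\mathbb P\big[\widetilde\mu_{1,n}(k)\le y\big].
$$

*For every $L\ge0$, the expected number of draws of arm $i$ of the second kind is at most*

$$
B_i(y,L)=\frac{Te^{-L}}\rho+\sum_{n\ge1}\mathbb P\big[\widetilde\mu_{i,n}(L)>y\big].
$$

In particular, $\mathbb E[N_{T,i}]\le1+A(y)+B_i(y,L)$. The key fact about $U_n$ is that it is valid at every scale, with an error probability inflated by exactly the penalty.

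**Lemma 3.** *If the rewards have mean $\mu$ and scale at most $s$, then $\mathbb P[U_n(x)<\mu]\le e^{\phi(s)-x}$ for all $n\ge1$ and $x\ge1$.*

It also resolves a gap $d$ after essentially $n^*(d,x)$ samples.

**Lemma 4.** *For all $d>0$ and $\eta\in(0,1)$, there is $\delta_0=\delta_0(d,\eta)>0$ with the following property. If the rewards have mean $\mu$ and scale at most $s$, and*

$$
\delta(1+s)^2\le\delta_0,\qquad n\ge x^{1+1/(2\kappa)},\qquad n\ge n^*\big((1-\eta)d,(1+2\delta)x\big),
$$

*then $\mathbb P[U_n(x)>\mu+d]\le2e^{-\sqrt x/4}$.*

The three lemmas are proved in Appendices A.3–A.5.

### 5.1 The proof of Theorem 2

We may assume that $s=\|\nu\|$ is finite. Fix $\eta\in(0,1)$, and let $d=(1-\eta)\Delta_i$, $y=\mu_i+d$ and $L=\log T$. In this proof, constants and the meaning of "large $L$" may depend on $\Delta_i$ and $\eta$, but not on $s$.

Since $y<\mu_1$, Lemma 3 gives

$$
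A(y)\le6\rho\,e^{\phi(s)}\sum_{n\ge1}\sum_{k\ge0}e^{-\sqrt k-n^a}\le c\,\rho\,e^{\phi(s)} .
$$

To bound $B_i$, let

$$
n_0=n^*\big((1-\eta)d,(1+\eta)L\big)+\big((1+s)^2/\delta_0\big)^{1/a^2}.
$$

We claim that, for large $L$, Lemma 4 applies to every $n>n_0$ and every $x=k+\sqrt k+n^a$ with $k\le\lceil L\rceil$. Its first condition holds because $\delta\le n^{-a^2}$. For the other two, we distinguish two cases.

- If $n^a\le\sqrt L$, then $(1+2\delta)x=x+x^{1-a}\le(1+\eta)L$, which gives the third condition. The second follows from $n>n_0\ge c_1L^{1+1/\kappa}$ and $x\le2L$.
- If $n^a>\sqrt L$, then $(1+2\delta)x\le6n^{2a}$. By Lemma 1, the right-hand sides of both conditions are $O(n^{2ar})=O(\sqrt n)$. They are therefore at most $n$, since $n>L^{1/(2a)}$ is large.

There are at most $L+2\le n_0$ values of $k$, and $x\ge n^a$ for each of them. A union bound gives

$$
\sum_{n\ge1}\mathbb P\big[\overline U_{i,n}(L)>y\big]\le n_0+\sum_{n>n_0}2n\,e^{-n^{a/2}/4}\le n_0+c . \tag{7}
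$$

Every power of $1+s$ is $O(e^{\phi(s)})$. Thus Lemma 2 yields, for large $L$,

$$
\mathbb E[N_{T,i}]\le n^*\big((1-\eta)^2\Delta_i,(1+\eta)L\big)+c\,\rho\,e^{\phi(s)} .
$$

By Lemma 1, the first term is at most $(1-\eta)^{-2\chi}n^*(\Delta_i,L)$ for large $L$. The finitely many remaining horizons are covered by increasing $c$. Since $\eta$ was arbitrary, the stated bound follows. Robustness follows from $n^*=O(L^r)$, and the asymptotic equivalence from Theorem 1. $\square$

### 5.2 The proof of Theorem 3

Both estimators satisfy

$$
\mathbb E\exp\big(\pm\sqrt n\,(\widehat\mu_n-\mu)/C\big)\le F. \tag{8}
$$

For the empirical mean this is the subgaussian property. For the other estimator it follows from $e^{\pm\psi(u)}\le1\pm u+u^2/2$. In both settings, $e^{\phi(\|\nu\|)}\le F$.

**The best arm.** Let $y=\mu_1-d$ with $d>0$, and put $g=d\sqrt n/C$. The event $\widetilde\mu_{1,n}(k)\le y$ can occur in two ways. The first is $k\le\sqrt n(y-\widehat\mu_{1,n})/C$. Since $\sum_{0\le k\le h}e^k\le2e^h$ for every real $h$, inequality (8) shows that this contributes at most $2Fe^{-g}$ to the sum over $k$ in $A(y)$.

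The second is that both $\widehat\mu_{1,n}\le y$ and $\overline U_{1,n}(k)\le y$. By (8) and Lemma 3, this contributes at most

$$
F\sum_{k\ge0}\min\{e^{k-g},e^{-\sqrt k}\}\le c\,Fe^{-\sqrt g/2},
$$

as one sees by splitting the sum at $k=g/2$. Comparing the sum over $n$ with an integral, we get

$$
A(\mu_1-d)\le c\,\rho\,C^2F/d^2 . \tag{9}
$$

**The bound of Theorem 2.** We have $\widetilde\mu_{i,n}(L)\le\max\{\widehat\mu_{i,n},\overline U_{i,n}(L)\}$. Also, (8) gives

$$
\sum_{n\ge1}\mathbb P[\widehat\mu_{i,n}>\mu_i+d]\le F\sum_{n\ge1}e^{-d\sqrt n/C}\le2C^2F/d^2 . \tag{10}
$$

The argument of Section 5.1 now applies, with (9) bounding $A$ and with (7) and (10) bounding $B_i$.

**The gap-dependent bound.** Take $y_i=\mu_1-\Delta_i/3$ and $L_i=\log_+(T\Delta_i^2/(\rho C^2))$. For $n\ge9C^2L_i^2/\Delta_i^2$, the event $\widetilde\mu_{i,n}(L_i)>y_i$ implies $\widehat\mu_{i,n}>\mu_i+\Delta_i/3$. Together with (10) and $Te^{-L_i}/\rho\le C^2/\Delta_i^2$, this gives

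$$
B_i(y_i,L_i)\le\frac{9C^2L_i^2+19C^2F}{\Delta_i^2}. \tag{11}
$$

Combining (9) and (11) proves the first displayed bound.

**The worst-case bound.** Let $\ell=\log(K/\rho)$ and $\Delta_0=C(\sqrt F+\ell)\sqrt{K/T}$. Arms with $\Delta_i\le\Delta_0$ contribute at most $T\Delta_0$.

For $j\ge0$, assign the common threshold $\mu_1-2^j\Delta_0/3$ to all arms with $2^j\Delta_0<\Delta_i\le2^{j+1}\Delta_0$. By (9), their draws of the first kind cost at most $c\rho C^2F/(2^j\Delta_0)$ in total, and these costs sum to at most $2cKC^2F/\Delta_0$. The common threshold is at least $y_i$, so (11) still bounds the draws of the second kind. Since $\log_+^2(u^2)\le3u$ for $u>0$,

$$
\frac{L_i^2}{\Delta_i}\le\frac{2\ell^2}{\Delta_0}+\frac6C\sqrt{\frac TK}.
$$

Altogether,

$$
R_T\le T\Delta_0+\frac{c\,KC^2(F+\ell^2)}{\Delta_0}+c\,C\sqrt{KT}+\sum_{i=2}^K\Delta_i .
$$

Substituting $\Delta_0$ completes the proof. $\square$

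## References

[1] S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

[2] K. Ashutosh, J. Nair, A. Kagrecha, and K. Jagannathan. Bandit algorithms: Letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.

[3] J.-Y. Audibert, R. Munos, and Cs. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.

[4] J. Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. *AISTATS*, 2022.

[5] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.

[6] V. V. Buldygin and K. K. Moskvichova. The sub-Gaussian norm of a binary random variable. *Theory of Probability and Mathematical Statistics*, 2013.

[7] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.

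[8] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

[9] N. Cesa-Bianchi, C. Gentile, G. Lugosi, and G. Neu. Boltzmann exploration done right. *NIPS*, 2017.

[10] T. N. Do and H. D. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

[11] G. Genalti and A. M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

[12] H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *Journal of Machine Learning Research*, 2023.

[13] T. Jin, X. Yang, X. Xiao, and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.

[14] B. Kim and A. Tewari. On the optimality of perturbations in stochastic and adversarial multi-armed bandit problems. *NeurIPS*, 2019.

[15] B. Kveton, Cs. Szepesvári, S. Vaswani, Z. Wen, M. Ghavamzadeh, and T. Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *ICML*, 2019.

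[16] T. Lattimore. A scale free algorithm for stochastic bandits with bounded kurtosis. *NIPS*, 2017.

[17] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Technical proofs

### A.1 The proof of Lemma 1

The second and third properties of the scale give

$$\varepsilon\le\Gamma(\varepsilon)\le\frac{\varepsilon^{1-1/p}}{1-\varepsilon}.$$

Choosing $\varepsilon$ with $\phi(\Delta/\varepsilon)=L/2$ shows that $n^*\ge L/(2\varepsilon)=c_1L^{1+1/\kappa}$. The terms of (2) with $\varepsilon>\varepsilon_0$ are at most $L/\varepsilon_0$, so they can be discarded for large $L$. A positive term with $\varepsilon\le1/2$ must have $2\varepsilon^{1-1/p}\ge\Delta/(bL^{1/\kappa})$. Such a term is at most $L/\varepsilon\le c_2L^r$.

For the last claim, let $w=u^{\chi-1}$. The ratio $\Gamma(w\varepsilon)/\Gamma(\varepsilon)$ tends to $u^{2+2/\kappa}$, so it is at least $u^{1+1/\kappa}$ for small $\varepsilon$. For these $\varepsilon$,

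$$
\frac{uL-\phi\big(\Delta/(u\Gamma(\varepsilon))\big)}{\varepsilon}
\le uw\cdot\frac{L-\phi\big(\Delta/\Gamma(w\varepsilon)\big)}{w\varepsilon}
\le u^\chi n^*(\Delta,L).
$$

Only small $\varepsilon$ matter in $n^*(\Delta/u,uL)$ when $L$ is large. $\square$

### A.2 The proof of Corollary 1

The second column follows from the value of $\|\xi_\varepsilon\|$. By Lemma 1, only arbitrarily small $\varepsilon$ matter in (2), so we may substitute $s=\Delta/\Gamma(\varepsilon)$ and use asymptotic equivalents as $s\to\infty$. This gives $1/\varepsilon\sim(s/\Delta)^m$ for the $L^q$ norm, $1/\varepsilon=2s/\Delta$ for the half-range, and $1/\varepsilon\sim(s/\Delta)\sqrt{2\log s}$ for the subgaussian constant.

For $m\ge1$, the function $s^m(L-s^2/2C^2)$ is maximized at $s^2=2mC^2L/(m+2)$, where the second factor equals $2L/(m+2)$. This proves the first, third and fourth rows.

In the subgaussian case, positive terms have $s^2<2C^2L$, hence $2\log s\le(1+o(1))\log L$. Equality holds asymptotically at $s^2=2C^2L/3$, the maximizer for $m=1$. This proves the second row. $\square$

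### A.3 The proof of Lemma 2

We may assume that $A(y)<\infty$. Let $q_n$ be the probability that $\widetilde\mu_{1,n}(Z)>y$, given the first $n$ rewards of arm $1$. If $\widetilde\mu_{1,n}(0)>y$, then $q_n=1$. Otherwise, there is almost surely a largest integer $k$ with $\widetilde\mu_{1,n}(k)\le y$, and

$$
q_n\ge\mathbb P[Z\ge k+1]=1-\exp(-e^{-k-1}/\rho)\ge\frac{e^{-k}}{6\rho}.
$$

Therefore $\sum_n\mathbb E[(1-q_n)/q_n]\le A(y)$.

Now condition on the history before a round $t>K$. Write $q=q_{N_{t-1,1}}$, and let $\pi$ be the probability that all suboptimal indices are at most $y$. A draw of the first kind requires every index to be at most $y$, so it has probability at most $(1-q)\pi$. Arm $1$ is drawn with probability at least $q\pi$. The expected number of draws of the first kind is thus at most

$$
\mathbb E\sum_{t=K+1}^T\frac{1-q_{N_{t-1,1}}}{q_{N_{t-1,1}}}\,\mathbb I\{I_t=1\}\le\sum_{n\ge1}\mathbb E\Big[\frac{1-q_n}{q_n}\Big].
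$$

A draw of arm $i$ of the second kind requires either $Z_{t,i}>L$ or $\widetilde\mu_{i,n}(L)>y$ for $n=N_{t-1,i}$. The former has probability at most $e^{-L}/\rho$ in each round. In the latter case, each value of $n$ accounts for at most one draw. $\square$

### A.4 The proof of Lemma 3

If $U_n(x)<\mu$, then $\mu$ is rejected, so (a) and (b) both hold at $y=\mu$. We may assume that $D$ and $s$ are finite. Let

$$
W=X-\mu,\qquad J=\mathbb I\{W>M\},\qquad\varepsilon=\mathbb E J<1,\qquad d=\mathbb E[WJ].
$$

We show that one of the two conditions is unlikely, depending on the size of $d$.

**Case $d\le D$.** Let $\lambda=\delta/M=x/(\delta n)$. For $|u|\le\delta\le1/2$, we have $\log(1-u)\ge-u-u^2\ge-u-\delta|u|$. Taking $u=\lambda[W]_M$ gives $e^{-\lambda f(W)}\le1-\lambda[W]_M$. Since $[W]_M\ge W-WJ$ and $\mathbb EW=0$,

$$\mathbb Ee^{-\lambda f(W)}\le1+\lambda d\le e^{\lambda D}.$$

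By Markov's inequality, (b) has probability at most $e^{-\lambda n(D+\delta)}e^{\lambda nD}=e^{-x}$.

**Case $d>D$.** Here $\varepsilon>0$. We first bound the contribution of a rare event to the mean, a property called resilience in robust statistics. Write $\mathbb E[W|J]=h(J-\varepsilon)$. The first property of the scale gives $|h|\,\|\xi_\varepsilon\|\le s$, so

$$d=h\varepsilon(1-\varepsilon)\le s\,\Gamma(\varepsilon).$$

Since $d>D$, we have $n^*(d,(1+2\delta)x)\le n$. Evaluating (2) at our $\varepsilon$ yields

$$
n\varepsilon\ge(1+2\delta)x-\phi\big(d/\Gamma(\varepsilon)\big)\ge(1+2\delta)x-\phi(s).
$$

The count in (a) is a binomial variable $S$ with parameters $n$ and $\varepsilon$. Markov's inequality for $\delta^{2S}$ gives

$$
\mathbb P[S\le\delta^2x]\le\exp\big(\delta^2x\log(1/\delta^2)-(1-\delta^2)n\varepsilon\big).
$$

For $\delta\le1/2$, we have $\delta^2\log(1/\delta^2)\le\delta$ and $(1-\delta^2)(1+2\delta)\ge1+\delta$. The exponent is therefore at most $\phi(s)-x$. $\square$

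### A.5 The proof of Lemma 4

It suffices to bound the probability that $y=\mu+d$ is not rejected. Let $W=X-\mu$, so that $\mathbb E|W|\le s$ and $\mathbb E|W|^p\le s^p$. Because $\delta(1+s)^2\le\delta_0$, we can choose $\delta_0\le1/4$, depending only on $d$ and $\eta$, so that

$$
2d\delta\le1,\qquad
256e^2\delta^2s^p\le1,\qquad
\delta(2s^p+s+d+1)\le\frac{\eta d}2,\qquad
28\delta^2(s+d)\le\eta^2d^2 .
$$

The second condition of the lemma and the choice of $a$ give $(n/x)^{p-1}\ge x^{8a}=(2\delta)^{-8}$. Hence

$$M^{1-p}\le256\,\delta^6\le\delta,\qquad M\ge1/\delta\ge2d .$$

**Condition (a).** The count $S$ in (a) is binomial, and

$$
\mathbb ES\le ns^pM^{-p}=\frac{x}{\delta^2}\,s^pM^{1-p}\le e^{-2}\delta^2x .
$$

Consequently, $\mathbb P[S>\delta^2x]\le\exp\big(-2\delta^2x+(e^2-1)\mathbb ES\big)\le e^{-\delta^2x}$. This is at most $e^{-\sqrt x/4}$, since $a\le1/4$.

**Condition (b).** Let $Y=f(W-d)$. As $M\ge2d$,

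$$[W-d]_M\le W-d+|W|\,\mathbb I\{|W|>M/2\}.$$

It follows that

$$
\mathbb EY\le-d+2s^pM^{1-p}+\delta(s+d)\le-d+\frac{\eta d}2-\delta .
$$

The third condition of the lemma gives $D\le(1-\eta)d$. So (b) can fail only if the average of $n$ independent copies of $Y$ exceeds $\mathbb EY$ by more than $\eta d/2$. We have $|Y-\mathbb EY|\le3M$ and $\mathbb EY^2\le3M(s+d)$. By Bernstein's inequality, the probability of failure is at most

$$
\exp\Big(-\frac{n\eta^2d^2}{28M(s+d)}\Big)=\exp\Big(-\frac{x\,\eta^2d^2}{28\delta^2(s+d)}\Big)\le e^{-x}.
$$

Adding the two failure probabilities proves the lemma. $\square$

### A.6 The proof of Proposition 1

Write $\widehat\mu_n=\widetilde\mu_n(0)$ and $F=e^{v/2C^2}$. The polynomial $1+u+\gamma u^2$ is bounded away from zero, because $\gamma>1/4$. By independence,

$$
\mathbb Ee^{(\mu-\widehat\mu_n)/\beta_n}\le e^{\mu/\beta_n}\Big(1-\frac\mu{n\beta_n}+\frac{\gamma v}{n^2\beta_n^2}\Big)^n\le F .
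$$

As in Section 5.2, this gives $A(\mu_1-d)\le12F\sum_ne^{-d/\beta_n}\le24C^2F/d^2$.

In the other direction,

$$
\frac1{1+u+\gamma u^2}=1-u+u^2\,\frac{1-\gamma+\gamma u}{1+u+\gamma u^2}\le1-u+c_\gamma u^2 .
$$

Hence $\mathbb Ee^{(\widehat\mu_n-\mu)/\beta_n}\le e^H$, where $H=c_\gamma v/(2\gamma C^2)$. Markov's inequality and comparison with an integral give

$$
\sum_{n\ge1}\mathbb P[\widetilde\mu_{i,n}(L)>\mu_i+d]\le\sum_{n\ge1}\min\{1,e^{H+L-d/\beta_n}\}\le\frac{2\gamma C^2(L+H+2)^2}{d^2}.
$$

Apply Lemma 2 with $y=\mu_1-\zeta\Delta_i$ and $L=\log_+(T\Delta_i^2/C^2)$, where $\zeta\in(0,1)$. Since $(H+2)^2$ is at most a constant multiple of $F$, we have $(L+H+2)^2\le(1+\zeta)L^2+c_{\gamma,\zeta}F$. The claim follows by choosing $\zeta$ so that $2\gamma(1+\zeta)/(1-\zeta)^2\le2\gamma+\eta$. $\square$

### A.7 The proof of Theorem 4

By rescaling, assume that $C=1$. Let

$$
\Delta=\frac1{100}\sqrt{\frac KT}\log K\le\frac1{100},\qquad m=\Big\lceil\frac{2T}K\Big\rceil\le\frac{3T}K .
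$$

Let $q_n$ be the probability that an arm with $n$ rewards, all zero, has index at least $\Delta$. Put $Q=\sum_{n=1}^m1/q_n$. We first use an instance with few arms to show that $Q$ is small. We then show that a small $Q$ causes large regret with $K$ arms.

**Step 1: $Q\le p_0T/16$.** Suppose otherwise. Let $v=\frac18\log K$, $\varepsilon=4\Delta^2/v$ and $J=\lceil2\log T/p_0\rceil$. Consider $J$ arms that always pay $\Delta$, together with a best arm that pays $2\Delta\xi_\varepsilon/\varepsilon$. All second moments are at most $v$. Since $\varepsilon\le1/2$ and $m\varepsilon\le\frac1{100}\log K$, the first $m$ rewards of the best arm are all zero with probability at least $K^{-1/50}$. Condition on this event.

Except with probability $T(1-p_0)^J\le1/T$, in every round after the initial draws and up to $T$, some constant arm has index at least $\Delta$. The best arm can then be drawn only when its own index is at least $\Delta$.

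Generate in advance an independent sequence of indices of the best arm for each count $n\le m$, and let $\tau_n$ be the position of the first one that is at least $\Delta$. The $\tau_n$ are independent geometric variables. Their sum has mean $Q$ and variance at most $Q^2$, so by the Paley–Zygmund inequality it exceeds $Q/2$ with probability at least $1/8$. If some $q_n=0$, the sum is infinite.

Therefore, with conditional probability at least $1/8-1/T\ge1/10$, the best arm is drawn at most $m$ times in the first $T'=\lfloor p_0T/32\rfloor$ rounds. For large $K$,

$$
R_{T'}\ge\tfrac1{10}K^{-1/50}\Delta\,(T'-m)\ge c\,p_0K^{0.48}\sqrt T
$$

with a numerical constant $c>0$. The hypothesis gives

$$R_{T'}\le c_0K^{1/8}(J+1)\sqrt T=O\big(K^{11/24}\sqrt T\big).$$

Since $11/24<0.48$, this is a contradiction for large $K$.

**Step 2: many arms.** We use the instance of [1, 9]: arm $1$ always pays $\Delta/2$, and the other $K-1$ arms always pay zero. Let $N$ be the total number of suboptimal draws up to round $T$. Classify each round $t>K$, given its history, by the first of the following cases that applies.

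- *Fewer than $K/2$ suboptimal arms have at most $m$ draws.* Then $N\ge(K/2-1)m\ge T/2$. By Markov's inequality, the expected number of these rounds is at most $2\,\mathbb EN$.
- *With probability at least $1/2$, some suboptimal index is at least $\Delta$.* Independently, the index of arm $1$ is at most $\Delta/2$ with probability at least $p_0$. So a suboptimal arm is drawn with probability at least $p_0/2$, and the expected number of these rounds is at most $2\,\mathbb EN/p_0$.
- *All other rounds.* Each suboptimal arm with $n\le m$ draws is selected with probability at least $p_0q_n/2$. Give such a selection weight $1/q_n$. The expected weight collected in the round is at least $p_0K/4$, while the total weight over all rounds is at most $KQ$. The expected number of these rounds is thus at most $4Q/p_0\le T/4$.

Adding the three bounds gives $T-K\le4\,\mathbb EN/p_0+T/4$. Since $K\le T/4$, we obtain $\mathbb EN\ge p_0T/8$. Hence

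$$R_T\ge\frac{p_0T\Delta}{16}=\frac{p_0}{1600}\sqrt{KT}\log K. \qquad\square$$

It remains to check the two examples named after the theorem. Their regret bounds follow from (1) and Theorem 3. If all rewards equal $y\in[0,C]$, the inequality $u-u^2/2\le\psi(u)\le u$ for $u\ge0$ gives $y-\frac{C}{2\sqrt n}\le\widehat\mu_n\le y$. Also $\overline U_n\ge y$, because (b) fails at every candidate that is at most $y$. In both algorithms, the index is therefore at least $y$ when the perturbation $Z$ is at least $1/2$, and at most $y$ when $Z\le0$. Both events have constant positive probability, so both schemes are centered.
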